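# Nonparametric Variable Selection With Adaptive Tubes: Sharp Limits for Independent Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CATCH algorithm of Tang, Chen, Tsui and Doksum scores each predictor of a categorical response by averaging root chi-square statistics over tubes that restrict the other predictors. Its consistency theorem allows exponentially many relevant variables. We determine how many variables can actually have a population score of at least $\epsilon$. We assume that the predictors are independent, that each tube holds at least a fixed fraction of the population, and that the nonzero class proportions in the tables are bounded away from zero. With the CATCH distance, the largest possible number is of order $\epsilon^{-2}$, even with the best weights. If the distance may be any monotone function of the coordinate differences, chosen separately for each variable and each tube center, the largest possible number is of order $\epsilon^{-3}$. An example with rare binary predictors attains this order. At a single center the order is $\epsilon^{-4}$. For uniform or balanced categorical predictors, the squared score of a variable is at most a constant times its Shapley effect, so the order for averaged scores returns to $\epsilon^{-2}$.

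Keywords: Adaptive distance, Importance score, Monotone set, Shapley effect

## 1. Introduction

We consider a categorical response $Y$ and predictors $X_1,\dots,X_d$, of which a large number may be relevant. A procedure that thresholds importance scores can retain all the relevant variables only if all their scores rise above the sampling noise together. We ask how many scores can do so.

For marginal scores the answer is well known. When the predictors are independent, their marginal effects are orthogonal, so at most $O(\epsilon^{-2})$ of them exceed $\epsilon$. Bounds of this kind control the size of the selected model in independence screening (Fan et al. [4]). Conditional effects obey no such bound. If $Y$ is the parity of $d$ fair bits, every bit has a full effect once the others are fixed.

The EARTH algorithm (Doksum et al. [3]) and the CATCH algorithm (Tang et al. [12]) lie between these extremes. They measure the effect of $X_l$ within a tube, where the other variables are close to a random center in an adaptively chosen distance. Theorem 7.1 of [12] allows $\exp(n^b)$ relevant variables, each with efficacy at least of order $n^{r-1/2}$, where $n$ is the sample size and $0<b/2<r<1/6$.

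We find the exact order of the number of variables that can have score at least $\epsilon$. The setting is independent predictors, tubes of at least a fixed probability, and tables whose nonzero class proportions are bounded away from zero. The CATCH distance gives $\epsilon^{-2}$, as marginal screening does. The best monotone distances give $\epsilon^{-3}$. At the noise level $\epsilon=n^{-1/2}$, a better distance can therefore raise the number from order $n$ to order $n^{3/2}$, and no further.

For Bernoulli($p$) predictors with $p\le1/2$ and $\epsilon\le\sqrt p/3000$, the order is

$$\min\{p^{-1}\epsilon^{-2},\ p\,\epsilon^{-4}\},$$

which is largest at $p=\epsilon$. For uniform or balanced categorical predictors there is no gain in order. In that case we bound each squared score by a multiple of the variable's Shapley effect.

These upper bounds hold for every model satisfying the assumptions, even if the tubes are chosen with knowledge of the model. They differ in this respect from minimax limits on the number of relevant variables (Comminges and Dalalyan [1]), which concern the hardest model in a class.

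The closest earlier result that we know is Lemma 1.7 of Harsha et al. [5]; see also Diakonikolas et al. [2]. In our terms it gives the bound $O(\epsilon^{-4})$ for fair bits. We show that this is sharp at one center, and that averaging over centers reduces it to $O(\epsilon^{-2})$. We also disprove an improvement for threshold functions suggested in [5], and find the correct exponent (Remark 4.2).

Shapley effects were introduced into sensitivity analysis by Owen [7]. Sutera et al. [10] identify the importance scores of totally randomized trees as Shapley values; there the conditioning is chosen without regard to the response. Our use of the random center is modeled on the random signs in the inequality of Pisier [9]. Our main example adapts the random monotone sets of Talagrand [11].

Section 2 defines the scores, and section 3 gives the examples. Section 4 contains the upper bounds. In section 5 we combine the two and draw consequences for consistency. The longer proofs are in the Appendix.

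## 2. Importance Scores for Monotone Tubes

Let $Y\in\{1,\dots,C\}$. Unless stated otherwise, $X_1,\dots,X_d$ are independent, and each is numerical or categorical with finitely many levels. Let $f(x)$ be the vector with entries $P(Y=c\mid X=x)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm, so that $|f|\le1$. The variance of a vector is the sum of the variances of its entries. Let $X'$ and $Z$ be independent copies of $X$, and write $P(T)=P(X\in T)$.

### 2.1. Tubes

Set $\rho_j(u,v)=|u-v|$ for numerical $X_j$ and $\rho_j(u,v)=I(u\ne v)$ for categorical $X_j$.

**Definition 1.** *Monotone Tube.* A set $T$ with $P(T)>0$ is a *monotone tube* for $X_l$ at the center $z$ if

$$x\in T\ \text{ and }\ \rho_j(x_j',z_j)\le\rho_j(x_j,z_j)\text{ for all }j\ne l\quad\Longrightarrow\quad x'\in T.$$

A *tube rule* measurably assigns to each $l$ and $z$ a monotone tube $T_l(z)$ that depends on $z$ only through $z_{-l}$. The rule has *size at least* $a$ if $P(T_l(z))\ge a$ for all $l$ and $z$. It has *common weights* if

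$$T_l(z)=\Big\{x:\sum_{j\ne l}w_j\rho_j(x_j,z_j)\le\delta_l(z_{-l})\Big\},\qquad w_j\ge0. \tag{2.1}$$

Every iterate of the CATCH distance, equation (3.10) of [12], has common weights. The size recommended there is $0.1$ or $0.15$.

### 2.2. Efficacy

A tube $T$ for $X_l$ gives a contingency table whose rows are disjoint sets $I_r$ of values of $X_l$. For a categorical predictor the rows are its levels. For a numerical predictor they are $[z_l-h,z_l)$ and $(z_l,z_l+h]$. Let

$$\pi_r=P(X\in T,X_l\in I_r),\qquad \bar f_r=E(f\mid X\in T,X_l\in I_r),\qquad q=\frac{\sum_r\pi_r\bar f_r}{\sum_r\pi_r}.$$

The chi-square statistic of the table, divided by the total sample size $n$, converges to

$$\zeta^2=\sum_r\pi_r\sum_c\frac{(\bar f_{rc}-q_c)^2}{q_c},\qquad 0/0\equiv0. \tag{2.2}$$

**Definition 2.** *Importance Score* (Tang et al. [12]). The *local efficacy* $\zeta_l(z)$ is the value of $\zeta$ for the tube $T_l(z)$, with the supremum taken over $h>0$ if $X_l$ is numerical. The *population importance score* is $\lambda_l=E\zeta_l(Z)$.

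We assume the following condition throughout. It corresponds to the condition on the margins in Lemma 6.1 of [12].

**(B)** In each of these tables, every $q_c$ is either zero or at least $\eta$, where $0<\eta\le1$.

Condition (B) holds for all tubes if the entries of $f$ are at least $\eta$.

### 2.3. Shapley Effects

Let $E_j$ denote integration over $X_j$. Let $f=\sum_Sf_S$ be the orthogonal ANOVA decomposition, in which $f_S$ depends only on $x_S$ and $E_jf_S=0$ for $j\in S$.

**Definition 3.** *Shapley Effect* (Owen [7]). The *Shapley effect* of $X_l$ is $\mathrm{Sh}_l=\sum_{S\ni l}\|f_S\|^2/|S|$.

The Shapley effects sum to $\operatorname{Var}f(X)\le1$. Exact conditioning on $X_{-l}$ measures instead the total effect $\|G_l\|^2$, where

$$G_l=f-E_lf=\sum_{S\ni l}f_S.$$

## 3. Examples With Many Important Variables

In this section the predictors are categorical Bernoulli($p$) variables with $0<p\le1/2$. The response is binary, with $y(x)=P(Y=1\mid x)\in[1/4,3/4]$, so (B) holds with $\eta=1/4$.

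For a function $V$, let $V^0$ and $V^1$ be its values with $x_l$ set to $0$ and $1$, and put $\partial_lV=V^1-V^0$. The two row means of $y$ in a tube $T$ differ by $E(\partial_ly\,1_T)/P(T)$. Since $p(1-p)/(q_1q_2)\ge2p$, (2.2) gives

$$\zeta\ge\sqrt{2p}\,\big|E(\partial_ly\,1_T)\big|. \tag{3.1}$$

The first two examples have the form

$$y(x)=\tfrac12+\tfrac14\phi\big(V(x)/s\big),\qquad\phi(t)=\max\{-1,\min(1,t)\}. \tag{3.2}$$

### 3.1. Marginal Effects

**Example 3.1.** Suppose $dp\ge1$. Take $V=\sum_jx_j-dp$ and $s=8\sqrt{dp}$, and let every tube be the whole space. Since $E(V^0)^2\le2EV^2\le2dp$, we have $|V^0|\le s/2$ with probability at least $7/8$. On this event $\partial_ly=1/(4s)$, and $\partial_ly\ge0$ everywhere. Hence

$$\zeta_l(z)\ge\frac1{27\sqrt d}\qquad\text{for all }l\text{ and }z. \tag{3.3}$$

For predictors uniform on $[0,1]$, apply this model to the bits $I(X_j>1/2)$. If $z_l\in[1/4,3/4]$ and $h=1$, the row means differ by at least $2/3$ of their difference in the binary model. Thus $\lambda_l$ is again at least a constant times $d^{-1/2}$.

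### 3.2. Effects That Require Conditioning

In the next example, a variable raises $y$ unless it completes one of a list of sets. The tube removes the points at which this happens.

**Example 3.2.** Let $m$ divide $d$, with $3\le m\le\sqrt{dp}/12$. Put $k=\lfloor p^{1-m}/4\rfloor$ and $\nu=kp^{m-1}$, so that $1/8\le\nu\le1/4$. Choose $k$ independent uniform partitions of $\{1,\dots,d\}$ into sets of size $m$. Let $\mathcal B$ be the list of all these sets, with repetitions. Each index lies in exactly $k$ of them.

Let $Q(x)$ count the sets in $\mathcal B$ on which $x$ is identically $1$. Its mean over the partitions is $\bar Q(\sum_jx_j)$, where

$$\bar Q(t)=\frac{kd}{m}\binom tm\Big/\binom dm .$$

In (3.2) take

$$V(x)=\bar Q\Big(\sum_jx_j\Big)-Q(x),\qquad s=8\sqrt{dp/m}.$$

For fixed $x$, the indicators counted by $Q$ are independent across partitions. They are nonpositively correlated within a partition, since the sets are drawn without replacement. The variance of $Q(x)$ is therefore at most its mean. Averaging over $X$ shows that we can fix $\mathcal B$ so that

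$$EV^2\le\frac{kd}{m}p^m\le\frac{dp}{4m}. \tag{3.4}$$

The tubes are

$$T_l(z)=\Big\{x:\max_{B\in\mathcal B,\,B\ni l}\ \sum_{j\in B\setminus\{l\}}(x_j-z_j)_+\le m-2\Big\}. \tag{3.5}$$

**Theorem 3.1.** *In Example 3.2, (3.5) is a tube rule of size at least $3/4$, and for every $l$,*

$$\zeta_l(0)\ge\frac1{1500}\sqrt{m/d}.$$

*If also $m\le1/(8p)$, the same lower bound holds for every $\lambda_l$.*

*Proof.* Let $Q_l=\partial_lQ$, the number of sets $B\ni l$ with $x=1$ on $B\setminus\{l\}$. Let $Q_l^z$ count those for which also $z=0$ on $B\setminus\{l\}$. Then $T_l(z)=\{Q_l^z=0\}$. Moving $x$ toward $z$ cannot increase $Q_l^z$, so the tube is monotone. It contains $\{Q_l=0\}$, whose probability is at least $1-EQ_l=1-\nu\ge3/4$.

With $t=\sum_{j\ne l}X_j$ we have

$$\partial_lV=k\binom t{m-1}\Big/\binom{d-1}{m-1}-Q_l. \tag{3.6}$$

By Chebyshev's inequality, $t\ge dp-1-4\sqrt{dp}$ with probability at least $15/16$. In that case $t-m\ge dp-6\sqrt{dp}$, and the first term of (3.6) is at least

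$$k\Big(\frac{t-m}{d}\Big)^{m-1}\ge\nu\Big(1-\frac6{\sqrt{dp}}\Big)^{m-1}\ge\frac\nu2.$$

By (3.4) and $E(V^0)^2\le2EV^2$, we also have $P(|V^0|>s/2)\le1/32$. Consequently the event

$$\mathcal A=\{Q_l=0,\ \partial_lV\ge\nu/2,\ |V^0|\le s/2\}$$

has probability at least $1/2$. It is contained in every $T_l(z)$, and $4s\,\partial_ly\ge\nu/2$ on it.

Because $\phi$ is nondecreasing and 1-Lipschitz, (3.6) gives $4s\,\partial_ly\ge-Q_l$ everywhere. On the tube, $Q_l=Q_l-Q_l^z$. Therefore

$$4s\,E(\partial_ly\,1_{T_l(z)})\ge\frac\nu4-E(Q_l-Q_l^z).$$

The last term vanishes at $z=0$. Its mean over $Z$ is $\nu\{1-(1-p)^{m-1}\}$, which is at most $\nu/8$ when $mp\le1/8$. In both cases (3.1) gives the lower bound $\sqrt{2p}\,\nu/(32s)\ge\sqrt{m/d}/1500$. □

With $p=1/(8m)$ and $d=1152m^3$, all $d$ scores are at least a constant times $d^{-1/3}$. Theorem 4.1 below shows that, in the same model, the average CATCH score is $O(d^{-1/2})$ for any weights and any fixed tube size.

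### 3.3. Weights That Depend on the Variable

**Example 3.3.** Let $p=1/2$, and split $d=4k^3$ variables into $k$ blocks of size $m=4k^2$. Call a block tied if exactly half its entries equal $1$. Set

$$y(x)=\tfrac14+\tfrac12I(\text{no block is tied}).$$

For $l$ in block $B$, take $T_l(0)=\{x:\sum_{j\in B\setminus\{l\}}x_j\le m/2-1\}$. This tube has probability $1/2$. It has the form (2.1), but with weights that depend on $l$.

The probability of a tie is $u=2^{-m}\binom m{m/2}$, and $1/(3k)\le u\le1/(2k)$. On the tube, $\partial_ly=-1/2$ if the sum equals $m/2-1$ and no other block is tied. Otherwise $\partial_ly=0$ there. Hence, for every $l$,

$$\zeta_l(0)\ge-E(\partial_ly\,1_{T_l(0)})=\tfrac12u(1-u)^{k-1}\ge\frac1{12k}. \tag{3.7}$$

## 4. Properties of Tube Efficacy

### 4.1. Common Weights

For a tube $T$ for $X_l$, put $g_T(u)=E(f\mid X_l=u,X\in T)$, and write $Eg_T$ for $Eg_T(X_l)$.

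**Lemma 4.1.** *Every table in $T$ that satisfies (B) has*

$$\eta\zeta^2\le\sum_r\pi_r|\bar f_r-Eg_T|^2\le P(T)\operatorname{Var}g_T(X_l)=\frac{\|E(G_l1_T\mid X_l)\|^2}{P(T)}.$$

*Proof.* By (B), $\eta\zeta^2\le\sum_r\pi_r|\bar f_r-q|^2$. Replacing the weighted mean $q$ by $Eg_T$ can only increase this sum. The second inequality is Jensen's, since $X_l$ is independent of $1_T(X)$. Finally, $E(G_l1_T\mid X_l)=P(T)(g_T-Eg_T)$. □

**Theorem 4.1.** *For a rule with common weights and size at least $a$,*

$$\sum_l\zeta_l(z)^2\le\frac{24}{a\eta}\quad\text{for every }z,\qquad\text{and hence}\qquad\sum_l\lambda_l^2\le\frac{24}{a\eta}.$$

### 4.2. Arbitrary Monotone Tubes

A monotone tube favors whichever of two values is nearer its center. We measure how unpredictable this preference is when the center is random. Define

$$\sigma_i(u,v,z_i)=\operatorname{sign}\{\rho_i(v,z_i)-\rho_i(u,z_i)\},\qquad\kappa_i(u,v)=E\sigma_i(u,v,Z_i),\qquad\gamma_i=1-|\kappa_i|.$$

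When the arguments are omitted, $(u,v)=(X_i,X_i')$.

**Lemma 4.2.** *For every predictor and every $\tau>0$, $P(\gamma_i<\tau)\le2\tau$.*

*Proof.* We may assume $\tau<1/2$. Note that $\gamma_i(u,u)=1$.

For numerical $u<v$, we have $\gamma_i(u,v)\ge2\min\{P(Z_i\le u),P(Z_i\ge v)\}$. Thus $\gamma_i<\tau$ requires $X_i$ or $X_i'$ to have a left or right tail probability below $\tau/2$. Each of these four events has probability at most $\tau/2$.

For categorical $u\ne v$, we have $\kappa_i(u,v)=P(X_i=u)-P(X_i=v)$. Thus $\gamma_i<\tau$ requires a level of probability above $1-\tau$, from which one of $X_i,X_i'$ differs. □

Let $\Delta_iU=U(X)-U(X^{[i]})$, where $X^{[i]}$ is $X$ with $X_i$ replaced by $X_i'$. Call a function of $(X,X_i')$ symmetric or antisymmetric according to its behavior when $X_i$ and $X_i'$ are exchanged. For a monotone tube $T$ at $z$ and an integrable antisymmetric $W_i$,

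$$|\Delta_i1_T|=\sigma_i\Delta_i1_T,\qquad\tfrac12E(W_i\Delta_i1_T)=E(W_i1_T). \tag{4.1}$$

Put $\alpha=\log(e/a)$. In the next two lemmas, $T$ is a tube for $X_l$ and sums run over $i\ne l$.

**Lemma 4.3.** *Let $b_i\ge0$ be symmetric square integrable functions of $(X,X_i')$ that do not depend on $z$.*

*(1) There is a function $\Omega$ with $E\Omega(Z)^2\le2\sum_iE(\gamma_ib_i^2)$ such that, for every $z$ and every monotone tube $T$ at $z$,*

$$\tfrac12\sum_iE(\gamma_ib_i|\Delta_i1_T|)\le\sqrt{P(T)}\,\Omega(z).$$

*(2) Suppose each $b_i$ is an indicator depending only on $(X_i,X_i')$, and $\sum_iEb_i\le v$. Then every monotone tube with $P(T)\ge a$ satisfies*

$$\tfrac12\sum_iE(b_i|\Delta_i1_T|)\le P(T)(2\sqrt{v\alpha}+\alpha).$$

*Proof.* (1) By (4.1), $\gamma_i|\Delta_i1_T|\le(\sigma_i-\kappa_i)\Delta_i1_T$. The left side of the claim is therefore at most $E(W_z1_T)$, where

$$W_z=\sum_ib_i(\sigma_i-\kappa_i).$$

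Take $\Omega(z)=\|W_z\|$ and apply the Cauchy–Schwarz inequality. Given $X$ and $X'$, the terms of $W_Z$ are independent and centered. Their variances are at most $b_i^2(1-\kappa_i^2)\le2\gamma_ib_i^2$.

(2) This is the argument for the level-1 inequality (Talagrand [11], O'Donnell [6]). By (4.1), the left side is $P(T)E(W\mid T)$, where $W=\sum_ib_i\sigma_i$. The terms of $W$ are independent and symmetrically distributed on $\{0,\pm1\}$. Hence $Ee^{tW}\le e^{vt^2}$ for $0<t\le1$. Jensen's inequality gives $tE(W\mid T)\le vt^2+\alpha$. Take $t=\min\{1,\sqrt{\alpha/v}\}$. □

Given symmetric weights $\omega_i(X_i,X_i')\in[0,1]$, define $L_iU=E(\omega_i\Delta_iU\mid X)$. Then

$$\langle U,L_iU\rangle=\tfrac12E(\omega_i|\Delta_iU|^2).$$

The operators $L_i$ are self-adjoint and satisfy $0\le L_i\le I-E_i$. They commute, because they act on different coordinates.

**Lemma 4.4.** *For $G\in L^2$, let $U=(I+\sum_iL_i)^{-1}G$ and $b_i=(E_l|\Delta_iU|^2)^{1/2}$. Then*

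$$\|U\|^2+\tfrac12\sum_iE(\omega_ib_i^2)=\langle G,U\rangle, \tag{4.2}$$

$$\|E(G1_T\mid X_l)\|\le\sqrt{P(T)}\,\|U\|+\tfrac12\sum_iE(\omega_ib_i|\Delta_i1_T|). \tag{4.3}$$

*Proof.* Pairing $G=U+\sum_iL_iU$ with $U$ gives (4.2). Since $\omega_i\Delta_iU$ is antisymmetric,

$$E(G1_T\mid X_l)=E(U1_T\mid X_l)+\tfrac12\sum_iE(\omega_i\Delta_iU\,\Delta_i1_T\mid X_l).$$

Apply the Cauchy–Schwarz inequality to the first term and Minkowski's integral inequality to the others. □

These lemmas give the following bounds, which hold for all marginal distributions of the predictors.

**Theorem 4.2.** *Consider a tube rule of size at least $a$ and any set $A$ of variables.*

*(1) The scores satisfy*

$$\eta\sum_{l\in A}\lambda_l^2\le24\{(\alpha|A|)^{1/3}+\alpha\}.$$

*(2) With $v=\sum_{j\in A}P(X_j\ne X_j')$, every center $z$ satisfies*

$$\eta\sum_{l\in A}\zeta_l(z)^2\le1+2\sqrt{v\alpha}+\alpha.$$

### 4.3. Balanced and Continuous Predictors

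Put $\mathcal E_j(g)=\frac12E\{\gamma_j|g(X_j)-g(X_j')|^2\}$. Let $\theta_j$ be the largest number in $[0,1]$ such that $\mathcal E_j(g)\ge\theta_j\operatorname{Var}g(X_j)$ for all square integrable $g$. Three cases are useful.

- If $X_j$ is categorical and no level has probability above $1-\theta$, then $\gamma_j\ge\theta$, so $\theta_j\ge\theta$.
- If $X_j$ is uniform on $[0,1]$, then $\gamma_j(u,v)\ge\min(v,1-v)$. Since $E|g(X_j)-g(v)|^2\ge\operatorname{Var}g(X_j)$ for every $v$, we get $\theta_j\ge1/8$.
- If $X_j$ is standard normal, then $\gamma_j(u,v)=2\Phi(-|u+v|/2)$ for $u\ne v$. Since $(X_j+X_j')/2$ has variance $1/2$, we get $E\gamma_j^{-1}<\infty$.

**Theorem 4.3.** *The following hold for every tube rule, with no restriction on its size.*

*(1) $\sum_l\theta_l\lambda_l^2\le5/\eta$.*

*(2) If $\theta_j\ge\theta>0$ for all $j$, then for every $l$,*

$$\lambda_l^2\le\frac5{\eta\theta}\,\mathrm{Sh}_l.$$

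*(3) Let $A$ be the set of numerical predictors with continuous distribution functions. Then $\sum_{l\in A}\lambda_l^2/E\gamma_l^{-1}\le80/\eta$. Moreover, for $0<\epsilon\le1$,*

$$\#\{l\in A:\lambda_l\ge\epsilon\}\le\frac{320}{\eta\epsilon^2}\Big(1+2\log\frac{16}{\epsilon\sqrt\eta}\Big).$$

**Remark 4.1.** Part (2) is sharp, up to a constant, for interactions of arbitrarily high order. Take an even number $k$ of fair bits, $y=\frac12+\frac14(-1)^{\sum x_j}$, and Hamming tubes of radius $k/2-1$. The total effect of each bit is $1/8$, and its Shapley effect is $1/(8k)$. By (3.1), $\lambda_l\ge2^{-k}\binom{k-2}{k/2-1}$, which is of order $k^{-1/2}$.

### 4.4. Weights That Depend on the Variable

**Theorem 4.4.** *Let the predictors be fair bits, and fix $z$. Suppose each $T_l(z)$ has probability at least $a$ and has the form (2.1), with weights that may depend on $l$. Then every set $A$ of variables satisfies*

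$$\sum_{l\in A}\zeta_l(z)\le\frac{4|A|^{2/3}}{\sqrt{a\eta}}.$$

**Remark 4.2.** Let $\xi_l=2X_l-1$ be fair signs, and let $g_l=2\cdot1_{T_l}-1$, where $T_l$ does not involve $x_l$. Put $D=E|\sum_l\xi_lg_l|$. Lemma 1.7 of Harsha et al. [5] gives $D=O(d^{3/4})$ for monotone or linear threshold functions $g_l$. The authors suggest that $D=O(d^{1/2})$ for linear threshold functions.

For any $y$ with values in $[0,1]$ we have

$$D\ge\Big|\sum_lE(\partial_ly\,1_{T_l})\Big|-\sqrt d.$$

Example 3.3 therefore gives linear threshold functions with $D$ of order at least $d^{2/3}$, so the suggestion is false. Inequality (A.3) below, applied to $f=\operatorname{sign}\sum_l\xi_lg_l$, gives the matching bound $D\le9d^{2/3}$. For monotone functions, the proof of Theorem 3.1 with $p=1/2$, $d=288m^2$ and $z=0$ shows that $d^{3/4}$ cannot be improved.

## 5. Capacity and Consistency

### 5.1. Capacity

Fix $0<a\le1/2$ and $0<\eta\le1/4$.

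**Definition 4.** *Capacity.* For a class of predictors and tube rules, the *capacity* $N(\epsilon)$ is the supremum of $\#\{l:\lambda_l\ge\epsilon\}$. The supremum runs over all dimensions, response models and rules in the class that have size at least $a$ and satisfy (B). The *single-center capacity* $N_1(\epsilon)$ is defined in the same way with $\zeta_l(z)$ in place of $\lambda_l$, and with the supremum also taken over $z$.

**Theorem 5.1.** *For independent predictors and all sufficiently small $\epsilon$, the following hold, with constants depending only on $a$ and $\eta$.*

*(1) For arbitrary marginal distributions and common weights, $N(\epsilon)\asymp N_1(\epsilon)\asymp\epsilon^{-2}$.*

*(2) For arbitrary marginal distributions and monotone tubes,*

$$N(\epsilon)\asymp\epsilon^{-3},\qquad N_1(\epsilon)\asymp\epsilon^{-4}.$$

*(3) For Bernoulli($p$) predictors and monotone tubes, with $p\le1/2$ and $\epsilon\le\sqrt p/3000$,*

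$$N(\epsilon)\asymp\min\{p^{-1}\epsilon^{-2},\ p\,\epsilon^{-4}\},\qquad N_1(\epsilon)\asymp p\,\epsilon^{-4}.$$

*(4) For uniform predictors and monotone tubes, $N(\epsilon)\asymp\epsilon^{-2}$.*

*(5) For fair bits and tubes (2.1) with weights depending on $l$, $N_1(\epsilon)\asymp\epsilon^{-3}$.*

*Proof.* Part (1) follows from Theorem 4.1 and Example 3.1. Part (4) follows from Theorem 4.3(1) and Example 3.1. Part (5) follows from Theorem 4.4 and (3.7).

For the upper bounds in (3), Theorem 4.3(1) gives $N\le5/(\eta p\epsilon^2)$. Next suppose that $k$ variables have $\zeta_l(z)\ge\epsilon$. Theorem 4.2(2) gives

$$\eta k\epsilon^2\le1+2\sqrt{2pk\alpha}+\alpha.$$

Hence $k=O(\epsilon^{-2}+p\epsilon^{-4})=O(p\epsilon^{-4})$. The same bound applies to the scores, since $\lambda_l^2\le E\zeta_l(Z)^2$.

For the lower bounds in (3), put $J=\lfloor(1500\epsilon)^{-2}\rfloor$, so that $pJ\ge1$. Let $m^*=\min\{pJ/144,1/(8p)\}$. If $m^*\ge3$, use Theorem 3.1 with $m=\lfloor m^*\rfloor$ and $d=mJ$. Otherwise use (3.3) with $d=J$. In both cases $d\ge m^*J/3$, and all $d$ scores are at least $\epsilon$. For $N_1$, repeat the argument with $m^*=pJ/144$.

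The upper bounds in (2) follow from Theorem 4.2. The lower bounds follow from (3), with $p=\epsilon$ for $N$ and $p=1/2$ for $N_1$. □

### 5.2. Type II Consistency

The thresholds in Theorem 7.1 of [12] are of order $n^r$ on the scale of the root chi-square statistic; see (7.12) there. This corresponds to $n^{r-1/2}$ on the scale of the scores. Under our assumptions, only $O(n^{3/2-3r})$ variables can have scores of that order, and only $O(n^{1-2r})$ with common weights. In particular, $\exp(n^b)$ such variables cannot occur.

The same limit applies to selection from a sample. Let $s_l$ be the empirical score: $n^{-1/2}\sqrt{\chi^2}$, maximized over a grid of section sizes and averaged over the centers. Type II consistency means that all $d_1$ relevant variables are retained with probability tending to one.

**Theorem 5.2.** *Consider a fixed tube rule of size at least $a$. Let the centers be distributed as $X$ and independent of the $n$ observations counted in the tables. Then the expected fraction of relevant variables with $s_l\ge t_n$ is at most*

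$$K\,\frac{d_1^{-1/3}+n^{-1/2}}{t_n}.$$

*Here $K$ depends only on $a$, $\eta$, $C$, the grid size and the largest number of rows. With common weights, $d_1^{-1/3}$ may be replaced by $d_1^{-1/2}$.*

Suppose that these constants are fixed, that $t_n\asymp n^{r-1/2}$ with $r>0$, and that $d_1/n^{3/2-3r}\to\infty$. Then the expected fraction retained tends to zero, and type II consistency fails. By conditioning, Theorem 5.2 also covers tube rules fitted to a separate sample.

**Remark 5.1.** (The assumptions) None of the three main assumptions can simply be omitted.

- *Independence.* Let $Y$ be a fair bit, and let the $X_j$ be conditionally independent copies of $Y$ with error probability $1/4$. With the whole space as tube, all $d$ scores equal $1/2$.
- *Condition (B).* Let the $X_j$ be Bernoulli($1/(2d)$) and $Y=\max_jX_j$. The center $0$ has probability at least $1/2$, and the tube $\{x_{-l}=0\}$ gives $\zeta_l(0)^2\ge1/2$ for every $l$.
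- *Monotonicity.* In the model of Remark 4.1, a set that fixes the parity of $x_{-l}$ gives every variable the same positive efficacy, whatever the dimension.

**Remark 5.2.** (What is not shown) The tubes of Example 3.2 are built from the model, and we do not claim that they can be learned from $n$ observations. Theorem 5.2 does not cover reuse of one sample to choose the tubes and fill the tables, although the population bounds hold for whichever rule is chosen. We do not know whether the logarithm in Theorem 4.3(3) is needed.

## Appendix

**Proof of Theorem 4.1**

Fix $z$. Put $\xi_j=w_j\rho_j(X_j,z_j)$ and $S=\sum_j\xi_j$, so that $T_l=\{S-\xi_l\le\delta_l\}$. Let $\mu_l$ be a median of $\xi_l$. Set $t_l=\delta_l+\mu_l$ and $K_l=I(S\le t_l)$, and number the variables so that $t_1\ge t_2\ge\cdots$.

For any function $F$ with $|F|\le1$, let $\psi_l=E(FK_l\mid X_l)-E(FK_l)$. The $\psi_l$ are independent and centered, and $\sum_lK_l\psi_l$ is always one of their partial sums. Doob's $L^2$ maximal inequality gives

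$$\sum_l\|\psi_l\|^2=E\Big(F\cdot\sum_lK_l\psi_l\Big)\le2\Big(\sum_l\|\psi_l\|^2\Big)^{1/2}.$$

Thus

$$\sum_l\operatorname{Var}E(FK_l\mid X_l)\le4. \tag{A.1}$$

Let $H_l(u)=P(S-\xi_l\le t_l-u)$. Then

$$E(|K_l-1_{T_l}|\mid X_l)=|H_l(\xi_l)-H_l(\mu_l)|.$$

Since $H_l$ is monotone, $H_l(\mu_l)$ is a median of $H_l(\xi_l)=E(K_l\mid X_l)$. A median is within one standard deviation of the mean, so the mean square of this difference is at most $2\operatorname{Var}E(K_l\mid X_l)$. By (A.1) with $F=1$, these mean squares sum to at most $8$.

Now apply (A.1) with $F=f$ and the triangle inequality to get

$$\sum_l\operatorname{Var}E(f1_{T_l}\mid X_l)\le(2+\sqrt8)^2\le24.$$

Lemma 4.1 gives the first claim, and Jensen's inequality gives the second. □

**Proof of Theorem 4.2**

Fix $l\in A$. Apply Lemma 4.4 with $G=G_l$ and $\omega_i=I(i\in A)$. Then $L_i=I-E_i$ for $i\in A$, so

$$U=\sum_{S\ni l}\frac{f_S}{|S\cap A|},\qquad e_l\equiv\langle G_l,U\rangle=\sum_{S\ni l}\frac{\|f_S\|^2}{|S\cap A|},\qquad\sum_{l\in A}e_l\le1.$$

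Below, sums over $i$ run over $A\setminus\{l\}$. By (4.2), $\|U\|^2+\frac12\sum_iEb_i^2=e_l$.

(1) Split each term of the sum in (4.3) according to whether $\gamma_i\ge\tau$.

For the part with $\gamma_i\ge\tau$, apply Lemma 4.3(1) to the functions $b_iI(\gamma_i\ge\tau)/\gamma_i$. This part is at most $\sqrt{P(T)}\,\Omega(z)$, with $E\Omega(Z)^2\le4e_l/\tau$.

By the Cauchy–Schwarz inequality, Lemma 4.2 and Lemma 4.3(2), the other part is at most

$$\Big(\tfrac12\sum_iEb_i^2\Big)^{1/2}\Big(\tfrac12\sum_iE\{I(\gamma_i<\tau)|\Delta_i1_T|\}\Big)^{1/2}\le\sqrt{e_lP(T)}\,\big(2\sqrt{2\tau|A|\alpha}+\alpha\big)^{1/2}.$$

Using Lemma 4.1 and averaging over the center, we obtain

$$\sqrt\eta\,\lambda_l\le\sqrt{e_l}\Big\{1+2\tau^{-1/2}+\big(2\sqrt{2\tau|A|\alpha}+\alpha\big)^{1/2}\Big\}.$$

Take $\tau=(\alpha|A|)^{-1/3}$. The square of the expression in braces is at most

$$3\{1+(4+2\sqrt2)(\alpha|A|)^{1/3}+\alpha\}\le24\{(\alpha|A|)^{1/3}+\alpha\}.$$

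Summing over $l\in A$ proves (1).

(2) Apply the Cauchy–Schwarz inequality to the whole right side of (4.3). Then use Lemma 4.3(2) with the indicators $I(X_i\ne X_i')$. This gives

$$\|E(G_l1_T\mid X_l)\|^2\le e_l\Big\{P(T)+\tfrac12\sum_iE|\Delta_i1_T|\Big\}\le e_lP(T)(1+2\sqrt{v\alpha}+\alpha).$$

Use Lemma 4.1 and sum over $l\in A$. □

**Proof of Theorem 4.3**

Take $\omega_i=\gamma_i$, and write $L_{-l}=\sum_{i\ne l}L_i$ and $T=T_l(Z)$. By (4.3) and Lemma 4.3(1),

$$\frac{\|E(G1_T\mid X_l)\|}{\sqrt{P(T)}}\le\|U\|+\Omega(Z),\qquad E\Omega(Z)^2\le4\langle U,L_{-l}U\rangle.$$

Here the norm and $P(T)$ are computed with the center held fixed. Minkowski's inequality, the inequality $(x+2y)^2\le5(x^2+y^2)$ and (4.2) give

$$E_Z\frac{\|E(G1_T\mid X_l)\|^2}{P(T)}\le5\langle G,(I+L_{-l})^{-1}G\rangle. \tag{A.2}$$

(1) Take $G=L_l^{1/2}f$. The operator $L_l$ acts only on $x_l$, which the tube does not restrict. Hence $E(G1_T\mid X_l)=P(T)L_l^{1/2}g_T$, and (A.2) becomes

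$$\beta_l\equiv E_Z\{P(T)\mathcal E_l(g_T)\}\le5\langle f,L_l(I+L_{-l})^{-1}f\rangle.$$

For numbers $t_i\in[0,1]$,

$$\sum_l\frac{t_l}{1+\sum_{i\ne l}t_i}\le1,$$

because each denominator is at least $\sum_it_i$. The spectral theorem for commuting self-adjoint operators now gives $\sum_lL_l(I+L_{-l})^{-1}\le I$. Thus $\sum_l\beta_l\le5$. By Lemma 4.1, $\eta\theta_l\lambda_l^2\le\beta_l$.

(2) The hypothesis gives

$$I+L_{-l}\ge\theta\Big\{I+\sum_{i\ne l}(I-E_i)\Big\}.$$

The operator in braces multiplies $f_S$ by $|S|$ when $l\in S$. Inversion reverses the order of positive operators, so $\langle G_l,(I+L_{-l})^{-1}G_l\rangle\le\mathrm{Sh}_l/\theta$. Apply (A.2) with $G=G_l$, and then Lemma 4.1.

(3) Let $F$ be the distribution function of $X_l$. If $u$ lies in a row $I_r$ of a section at $z_l$, then $|F(u)-F(z_l)|\le P(X_l\in I_r)$. The first inequality of Lemma 4.1 therefore gives, uniformly in the section size,

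$$\sqrt\eta\,\zeta\le\sum_r\sqrt{\pi_r}\,|\bar f_r-Eg_T|\le\sqrt{P(T)}\int\frac{|g_T(u)-Eg_T|}{|F(u)-F(z_l)|^{1/2}}\,dF(u).$$

The tube does not depend on $z_l$, and $F(Z_l)$ is uniform. Since $\int_0^1|s-t|^{-1/2}dt\le2\sqrt2$ for $s\in[0,1]$,

$$\sqrt\eta\,\lambda_l\le2\sqrt2\,E_Z\Big\{\sqrt{P(T)}\,E|g_T(X_l)-g_T(X_l')|\Big\}.$$

For $0<\tau\le1$, put $\Gamma_l(\tau)=E\{\gamma_l^{-1}I(\gamma_l\ge\tau)\}$. Lemma 4.2 gives

$$\Gamma_l(\tau)\le1+\int_1^{1/\tau}\frac2t\,dt=1+2\log(1/\tau).$$

Two probability vectors are within distance $\sqrt2$. The Cauchy–Schwarz inequality and Lemma 4.2 therefore give

$$E|g_T(X_l)-g_T(X_l')|\le\{2\Gamma_l(\tau)\mathcal E_l(g_T)\}^{1/2}+2\sqrt2\,\tau.$$

Consequently

$$\sqrt\eta\,\lambda_l\le4\sqrt{\Gamma_l(\tau)\beta_l}+8\tau.$$

Letting $\tau\to0$ and using $\sum_l\beta_l\le5$ proves the first claim. For the second, take $\tau=\epsilon\sqrt\eta/16$. Then $\lambda_l\ge\epsilon$ forces $\beta_l\ge\eta\epsilon^2/[64\{1+2\log(1/\tau)\}]$, and the claim again follows from $\sum_l\beta_l\le5$. □

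**Proof of Theorem 4.4**

We use the following theorem of Peres [8]. Let $T$ be a halfspace, and obtain $\tilde X$ by flipping each of the fair bits of $X$ independently with probability $\delta\le1/2$. Then

$$u\equiv P\{1_T(X)\ne1_T(\tilde X)\}\le2\sqrt\delta.$$

Take $T=T_l(z)$, and put $H(x)=P(\tilde X\in T\mid X=x)$ and $\varrho=1-2\delta$. Then $E|1_T-H|=u$. The Fourier–Walsh coefficients satisfy (O'Donnell [6])

$$\hat H(S)=\varrho^{|S|}\,\widehat{1_T}(S),\qquad\sum_S(1-\varrho^{|S|})\,\widehat{1_T}(S)^2=u/2.$$

Since $j\varrho^{2j}\le(1-\varrho^j)/(1-\varrho)$,

$$\sum_S(1+|S|)\hat H(S)^2\le1+\frac u{4\delta}\le2\delta^{-1/2}.$$

The function $H$ does not depend on $x_l$, so

$$\|E(G_lH\mid X_l)\|\le\sum_{S\ni l}\|f_S\|\,|\hat H(S\setminus\{l\})|\le\sqrt{2\,\mathrm{Sh}_l}\;\delta^{-1/4}.$$

Also $E_l|G_l|^2\le1$ everywhere. Minkowski's inequality therefore gives $\|E\{G_l(1_T-H)\mid X_l\}\|\le u$. Summing over $l\in A$, and taking $\delta=|A|^{-2/3}/2$, we get

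$$\sum_{l\in A}\|E(G_l1_{T_l}\mid X_l)\|\le\sqrt{2|A|}\,\delta^{-1/4}+2|A|\sqrt\delta\le4|A|^{2/3}. \tag{A.3}$$

This used only that $|f|\le1$ and that each $T_l$ is a halfspace not involving $x_l$. Lemma 4.1 completes the proof. □

**Proof of Theorem 5.2**

Fix a center and a table with at most $R$ rows. Let $n_r$ be the row totals and $n_+$ their sum. Let $\hat f_r$ and $\hat q$ be the empirical versions of $\bar f_r$ and $q$.

Consider the event that $\hat q_c<q_c/2$ for some $c$. Given $n_+$, condition (B) and the Chernoff bound show that it has probability at most $Ce^{-\eta n_+/8}$. Since $\chi^2\le Cn_+$, this event contributes at most $8C^2/\eta$ to $E\chi^2$.

Outside this event,

$$\chi^2\le\frac2\eta\sum_rn_r|\hat f_r-\hat q|^2\le\frac2\eta\sum_rn_r|\hat f_r-q|^2.$$

We have $E(n_r|\hat f_r-q|^2)\le n\pi_r|\bar f_r-q|^2+1$ and $\sum_r\pi_r|\bar f_r-q|^2\le\zeta^2$. Hence

$$\frac{E\chi^2}n\le\frac2\eta\zeta_l(z)^2+\frac{2R+8C^2}{\eta n}.$$

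Bound the maximum over the grid by a sum, take square roots, and average over the centers. This gives $Es_l\le K'(\lambda_l+n^{-1/2})$, where $K'$ depends only on $\eta$, $C$, $R$ and the grid size.

By Theorem 4.2(1) and the Cauchy–Schwarz inequality, the average of $\lambda_l$ over the relevant variables is $O(d_1^{-1/3})$. With common weights, Theorem 4.1 gives $O(d_1^{-1/2})$. Markov's inequality completes the proof. □
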